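# Attainable convergence curves and worst-case cost of nested Newton iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested Newton method of Casulli and Zanolli, and its dual, solve $\mathbf V(\boldsymbol\eta)+T\boldsymbol\eta=\mathbf b$ when $T$ is a symmetric M-matrix (irreducible, with compatible $\mathbf b$, if singular) and the diagonal nonlinearity has non-negative slopes of bounded variation. This paper determines how slow these methods can be. Let $T$ be scaled to have non-negative row sums. With exact inner cycles, the outer residuals satisfy $\sum_n(2n-1)\|\mathbf r^n\|_1\le\Theta$, where for an aquifer $\Theta$ is the pressurized pore area times the largest overpressure. Conversely, every finite strictly decreasing positive sequence is the convergence curve of a tridiagonal system for which this inequality is arbitrarily close to equality. The curves of the two methods can be prescribed independently. A second construction forces both methods to solve at least a constant times $X/\log X$ linear systems, where $X$ is a characteristic volume divided by the tolerance. An upper bound of the same order is proved when each cycle is built on the exact preceding outer iterate.

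*Keywords:* Mildly nonlinear systems; Nested iterations; Jordan decomposition; Convergence curves; Lower bounds

## 1. Introduction

Consider the mildly nonlinear system

$$\mathbf F(\boldsymbol\eta):=\mathbf V(\boldsymbol\eta)+T\boldsymbol\eta-\mathbf b=\mathbf 0,\qquad \boldsymbol\eta\in\mathbb R^N, \tag{1}$$

under the hypotheses of Casulli and Zanolli [1]:

- $\mathbf V=\mathbf V_1-\mathbf V_2$, with components $V_{1,i}=\int_{-\infty}^{\eta_i}p_i(z)\,dz$ and $V_{2,i}=\int_{-\infty}^{\eta_i}q_i(z)\,dz$. The functions $0\le q_i\le p_i$ are bounded and non-decreasing, $q_i$ vanishes on $(-\infty,\ell_i]$, and $p_i$ is constant on $[u_i,\infty)$. They form a Jordan decomposition of the slope of $V_i$.
- $T$ is symmetric and has one of two properties.

  **T1**: $T$ is a Stieltjes matrix, that is, a nonsingular symmetric M-matrix.

  **T2**: $T$ is an irreducible singular M-matrix with null vector $\mathbf v>\mathbf 0$, and $0<\mathbf v^\top\mathbf b<\mathbf v^\top\mathbf V^{\rm Max}$, where $V_i^{\rm Max}=\sup V_i$.

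Throughout, $\mathbf e$ is the vector of ones, $\|\cdot\|$ is the 1-norm, and it is assumed that $T\mathbf e\ge\mathbf 0$. This is only a normalization. There is always a vector $\mathbf v>\mathbf 0$ with $T\mathbf v\ge\mathbf 0$, and the algorithms below commute with replacing $\mathbf F(\boldsymbol\eta)$ by $S\mathbf F(S\boldsymbol\eta)$, where $S=\operatorname{diag}(\mathbf v)$.

Two nested Newton algorithms were shown in Ref. [1] to converge monotonically for every such system. In the test reported there, neither needs more than five linear systems per time step. The convergence theorems, however, give no rate.

For piecewise linear systems, finite termination was proved by Brugnano and Casulli [2,3]. Known upper bounds are of order $N$ for a single Newton loop [2,4], and of order $N^2$ for a related nested iteration for double obstacle problems [5]. Slow convergence of a single loop is discussed in Ref. [6] for stiff nonlinearities, and in Ref. [7] for active set methods on fine meshes. Sharp rates are also known for the difference-of-convex algorithm [8], which splits a potential rather than the map $\mathbf F$. These results do not determine the worst-case behaviour of the algorithms of Ref. [1].

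To describe that behaviour, let $\bar{\boldsymbol\eta}$ be the solution to which the algorithm under discussion converges, and set

$$\tau=\sum_i q_i(\bar\eta_i),\qquad h=\max_i(\bar\eta_i-\ell_i)_+,\qquad \Theta=\tau h,$$

$$\tilde\tau=\sum_i[p_i(u_i)-p_i(\bar\eta_i)],\qquad \tilde h=\max_i(u_i-\bar\eta_i)_+,\qquad \tilde\Theta=\tilde\tau\tilde h,$$

$$A=\sum_i p_i(u_i),\qquad H=h+\tilde h,\qquad \mathcal V=AH.$$

In hydrodynamic applications $\Theta$, $\tilde\Theta$ and $\mathcal V$ are volumes. Two results are obtained.

1. With exact inner cycles, the outer residual norms of the first algorithm are non-increasing and satisfy $\sum_n(2n-1)\|\mathbf r^n\|\le\Theta$. The same holds for the dual with $\tilde\Theta$. Any two finite strictly decreasing positive sequences occur as the two convergence curves of one system, with both inequalities arbitrarily close to equality.

2. For a tolerance $\epsilon$, there are systems with $\mathcal V\le X\epsilon$ on which both algorithms solve at least a constant times $X/\log X$ linear systems, with either inner initial guess proposed in Ref. [1]. This order is optimal for the iteration with exact outer iterates analysed in Ref. [1].

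The first result follows the pattern of the theorem of Greenbaum, Pták and Strakoš on GMRES [9].

Section 2 recalls the algorithms. The inequality is proved in Section 3, and the curves are constructed in Section 4. Section 5 treats the total cost, and Section 6 interprets the results for aquifers.

## 2. Nested iterations

Let $P(\boldsymbol\eta)$ and $Q(\boldsymbol\eta)$ be the diagonal matrices with entries $p_i(\eta_i)$ and $q_i(\eta_i)$. *Algorithm 1* starts from any $\boldsymbol\eta^0\le\boldsymbol\ell$. With $Q^{n-1}=Q(\boldsymbol\eta^{n-1})$, its $n$th outer iterate is a zero of

$$\mathbf G_n(\boldsymbol\eta)=\mathbf V_1(\boldsymbol\eta)-\mathbf V_2(\boldsymbol\eta^{n-1})-Q^{n-1}(\boldsymbol\eta-\boldsymbol\eta^{n-1})+T\boldsymbol\eta-\mathbf b .$$

Note that $\mathbf G_n\ge\mathbf F$, and that $\mathbf G_1$ does not depend on the choice of $\boldsymbol\eta^0$. The zero is computed by the inner cycle

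$$[T+P(\boldsymbol\eta^{n,m-1})-Q^{n-1}](\boldsymbol\eta^{n,m}-\boldsymbol\eta^{n,m-1})=-\mathbf G_n(\boldsymbol\eta^{n,m-1}),\qquad m=1,2,\dots \tag{2}$$

A *cold start* is a choice $\boldsymbol\eta^{n,0}\ge\mathbf u$. A *warm start*, used for $n\ge2$, is $\boldsymbol\eta^{n,0}=\boldsymbol\eta^{n-1}$. Under **T2** it requires $P(\boldsymbol\eta^{n-1})\ne Q^{n-1}$. The residuals are $\mathbf r^{n,m}=\mathbf G_n(\boldsymbol\eta^{n,m})$ and $\mathbf r^n=\mathbf F(\boldsymbol\eta^n)$. In practice, each loop is left when the norm of its residual is below $\epsilon$. Unless stated otherwise, $\boldsymbol\eta^n$ denotes the exact limit of the inner cycle.

The following facts are taken from Lemma 2 and Theorems 1 and 2 of Ref. [1], and from the comments after those theorems. The matrices in (2) are Stieltjes until a zero of $\mathbf G_n$ is reached, after which the inner sequence is regarded as constant. Moreover,

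$$\boldsymbol\eta^{n,1}\ge\boldsymbol\eta^{n,2}\ge\dots\to\boldsymbol\eta^n,\qquad \boldsymbol\eta^1\le\boldsymbol\eta^2\le\dots\to\bar{\boldsymbol\eta},$$

with $\mathbf G_n(\boldsymbol\eta^n)=\mathbf F(\bar{\boldsymbol\eta})=\mathbf 0$, and

$$-r_i^n=\int_{\eta_i^{n-1}}^{\eta_i^n}[q_i(z)-q_i(\eta_i^{n-1})]\,dz\ge0,\qquad r_i^{n,m}=\int_{\eta_i^{n,m}}^{\eta_i^{n,m-1}}[p_i(\eta_i^{n,m-1})-p_i(z)]\,dz\ge0. \tag{3}$$

*Algorithm 2*, the dual, linearizes $\mathbf V_1$ in the outer loop and $\mathbf V_2$ in the inner one. Its iterates and residuals carry a tilde. Up to sign, it is Algorithm 1 applied to $-\mathbf F(-\boldsymbol\eta)$, with $p_i(z),q_i(z),\boldsymbol\ell,\mathbf u$ replaced by

$$p_i(u_i)-q_i(-z),\qquad p_i(u_i)-p_i(-z),\qquad -\mathbf u,\qquad -\boldsymbol\ell .$$

The corresponding facts are Theorems 3 and 4 of Ref. [1]. This reflection exchanges $(\tau,h)$ with $(\tilde\tau,\tilde h)$ and preserves $A$. The general estimates are therefore proved for Algorithm 1 only.

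**Lemma 1.** *If $\mathbf G_n(\mathbf x)\le\mathbf 0$, then $\mathbf x\le\boldsymbol\eta^n$. If $\mathbf G_n(\mathbf x)=\mathbf 0$ and $T+P(\mathbf x)-Q^{n-1}$ is Stieltjes, then $\mathbf x=\boldsymbol\eta^n$. Finally, $\boldsymbol\eta^n+H\mathbf e\ge\mathbf u$ for all $n\ge1$.*

**Proof.** Convexity of $\mathbf V_1$ gives

$$\mathbf G_n(\mathbf y)\ge\mathbf G_n(\mathbf z)+[T+P(\mathbf z)-Q^{n-1}](\mathbf y-\mathbf z). \tag{4}$$

Take $\mathbf y=\mathbf x$ and $\mathbf z=\boldsymbol\eta^{n,m-1}$. Since Stieltjes matrices have non-negative inverses, (2) yields $\mathbf x\le\boldsymbol\eta^{n,m}$. This proves the first statement. For the second, take also $\mathbf y=\boldsymbol\eta^n$ and $\mathbf z=\mathbf x$.

Lastly, $\mathbf x=\bar{\boldsymbol\eta}-h\mathbf e$ satisfies $\mathbf x\le\boldsymbol\ell$, so $\mathbf G_1(\mathbf x)=\mathbf F(\mathbf x)\le\mathbf 0$. Hence $\boldsymbol\eta^n\ge\boldsymbol\eta^1\ge\bar{\boldsymbol\eta}-h\mathbf e\ge\mathbf u-H\mathbf e$. □

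The examples are built from *layers*. A layer of cell $i$ with area $c$, bottom $\beta$ and thickness $d$ contributes $c\,\mathbb 1_{z\ge\beta}$ to $p_i$ and $c\,\mathbb 1_{z>\beta+d}$ to $q_i$. The layers of a cell are disjoint, $u_i$ is their highest bottom, and $\ell_i$ is their lowest ceiling $\beta+d$.

A layer is *dry* if $\eta_i<\beta$ and *wet* otherwise. It is *pressurized* if $\eta_i>\beta+d$. If it is not pressurized at $\boldsymbol\eta^{n-1}$, it contributes $c(\eta_i-\beta)_+$ to $\mathbf G_n$. If it is, it contributes $cd$ for as long as it stays wet.

The *mirror image* of a layered system is obtained by replacing each interval $[\beta,\beta+d]$ by $[-\beta-d,-\beta]$, and $\mathbf b$ by $\mathbf V^{\rm Max}-\mathbf b$. This realizes the reflection above, and so exchanges the two algorithms.

## 3. Convergence of the outer iterations

Take $\boldsymbol\eta^0=\bar{\boldsymbol\eta}-h\mathbf e$, and write

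$$\boldsymbol\rho^n=-\mathbf r^n,\qquad R_n=\|\mathbf r^n\|,\qquad \boldsymbol\delta^n=\boldsymbol\eta^n-\boldsymbol\eta^{n-1}.$$

Since $\mathbf e^\top T\ge\mathbf 0^\top$, the function $\mathbf e^\top\mathbf F$ is non-decreasing in every variable. Hence $R_1\ge R_2\ge\dots$.

The next lemma uses a Lipschitz envelope of the energy, together with a discrete form of the Lewy–Stampacchia inequality for obstacle problems [10].

**Lemma 2.** *For every $\mu>0$ there are vectors $\mathbf 0\le\boldsymbol\sigma^n\le\boldsymbol\rho^n$ with $\|\boldsymbol\sigma^n\|=\min(\mu,R_n)$ such that, for all $K$,*

$$\sum_{n=1}^K(\boldsymbol\sigma^n)^\top\boldsymbol\delta^n\le\mu h.$$

**Proof.** By symmetry of $T$, one has $\mathbf F=\nabla J$ for a convex $C^1$ function $J$. It tends to $+\infty$ along every ray. Indeed, the growth is quadratic in directions outside the null space of $T$, and under **T2** the directions $\pm\mathbf e$ are covered by the condition on $\mathbf b$. Thus the sublevel sets of $J$ are bounded, and the minimum

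$$J_\mu(\mathbf x)=\min\{J(\mathbf y)+\mu s:\ s\ge0,\ \mathbf y\le\mathbf x+s\mathbf e\}$$

is attained. Let $(\mathbf y,s)$ be a minimizer for $\mathbf x=\boldsymbol\eta^n$, $n\ge1$, and put $\boldsymbol\sigma=\boldsymbol\sigma^n=-\mathbf F(\mathbf y)$. The optimality conditions are

$$\boldsymbol\sigma\ge\mathbf 0,\qquad \boldsymbol\sigma^\top(\mathbf x+s\mathbf e-\mathbf y)=0,\qquad \|\boldsymbol\sigma\|\le\mu,\qquad s(\mu-\|\boldsymbol\sigma\|)=0.$$

If $\sigma_i>0$, then $y_i-x_i=s\ge y_j-x_j$ for all $j$. The off-diagonal entries of $T$ are non-positive and $V_i$ is non-decreasing, so

$$F_i(\mathbf y)-F_i(\mathbf x)\ge s(T\mathbf e)_i\ge0.$$

Hence $\boldsymbol\sigma\le\boldsymbol\rho^n$. If $s>0$, then $\|\boldsymbol\sigma\|=\mu$. If $s=0$, then $\mathbf y\le\mathbf x$ and $\|\boldsymbol\sigma\|=-\mathbf e^\top\mathbf F(\mathbf y)\ge R_n$. In both cases $\|\boldsymbol\sigma\|=\min(\mu,R_n)$.

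Now let $(\mathbf y',s')$ be feasible for $\boldsymbol\eta^{n-1}$. Convexity and the optimality conditions give

$$J(\mathbf y')+\mu s'\ge J(\mathbf y)-\boldsymbol\sigma^\top(\mathbf y'-s'\mathbf e-\mathbf y)\ge J(\mathbf y)+\mu s+\boldsymbol\sigma^\top\boldsymbol\delta^n.$$

Therefore $(\boldsymbol\sigma^n)^\top\boldsymbol\delta^n\le J_\mu(\boldsymbol\eta^{n-1})-J_\mu(\boldsymbol\eta^n)$. Sum over $n$, and use $J_\mu\ge J(\bar{\boldsymbol\eta})$ and $J_\mu(\boldsymbol\eta^0)\le J(\bar{\boldsymbol\eta})+\mu h$. □

**Theorem 1.** *Under the hypotheses of Section 1, and with exact inner cycles,*

$$\sum_{n\ge1}(2n-1)\|\mathbf r^n\|\le\Theta,\qquad \sum_{n\ge1}(2n-1)\|\tilde{\mathbf r}^n\|\le\tilde\Theta. \tag{5}$$

*In particular, $\|\mathbf r^n\|\le\Theta/n^2$ and $\|\tilde{\mathbf r}^n\|\le\tilde\Theta/n^2$.*

**Proof.** By (3), $\rho_i^n>0$ implies $\delta_i^n>0$ and $\rho_i^n/\delta_i^n\le q_i(\eta_i^n)-q_i(\eta_i^{n-1})$. These increments of $q_i$ are non-negative for all $i$ and $n$.

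Fix $K$. For $n\le K$, divide $(0,R_n)$ into intervals of lengths $\rho_i^n>0$, arranged in order of increasing $\delta_i^n$. Let $\phi_n(t)=\delta_i^n$ on the interval belonging to $i$. Telescoping the increments of $q_i$ gives

$$\sum_{n\le K}\int_0^{R_n}\frac{dt}{\phi_n(t)}\le\tau. \tag{6}$$

By the ordering, $\int_0^{\min(\mu,R_n)}\phi_n$ is the least value of $\boldsymbol\sigma^\top\boldsymbol\delta^n$ over $\mathbf 0\le\boldsymbol\sigma\le\boldsymbol\rho^n$ with $\|\boldsymbol\sigma\|=\min(\mu,R_n)$. Lemma 2 thus yields

$$\sum_{n\le K}\int_0^{\min(\mu,R_n)}\phi_n(t)\,dt\le\mu h\qquad\text{for all }\mu\ge0. \tag{7}$$

Let $k(t)$ be the number of $n\le K$ with $R_n>t$, and let $B=\sum_{j\le K}(2j-1)R_j$. Since the $R_j$ are non-increasing, $k(t)^2=\sum_{j\le K}(2j-1)\mathbb 1_{t<R_j}$. Multiplying (7) at $\mu=R_j$ by $2j-1$ and summing gives

$$\sum_{n\le K}\int_0^{R_n}k^2\phi_n\,dt\le hB.$$

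By (6) and the Cauchy–Schwarz inequality,

$$B=\int_0^\infty k^2\,dt=\sum_{n\le K}\int_0^{R_n}k\,dt\le\sqrt{hB}\,\sqrt\tau .$$

Hence $B\le\Theta$, which proves (5). The last statement follows from $B\ge K^2R_K$. □

**Remark 1.** If the solution is unique, then $\tau+\tilde\tau\le A$, and so $\sqrt\Theta+\sqrt{\tilde\Theta}\le\sqrt{\mathcal V}$. The numbers of outer iterations that the two algorithms need to reach the tolerance $\epsilon$ then add up to at most $\sqrt{\mathcal V/\epsilon}+2$.

## 4. Prescribed convergence curves

Fix $0<\theta<1$, $\nu>0$ and an integer $j\ge1$. The *staircase* $\mathcal S_j(\nu)$ is a row of $j+1$ cells with one layer each:

$$\beta_k=\frac{k-1}{j},\qquad d_k=\frac{\theta(1-\theta)}{j},\qquad c_k=\nu j\theta^{k-2}\qquad(k\le j),$$

$$\beta_{j+1}=d_{j+1}=1,\qquad c_{j+1}=\frac{\nu\theta^j}{1-\theta}.$$

Consecutive cells are joined by the conductance $\gamma=\nu j/(1-\theta)$, so that $\mathbf x^\top T\mathbf x=\gamma\sum_k(x_k-x_{k+1})^2$. The right-hand side is $\mathbf b=(\nu,0,\dots,0)^\top$. Property **T2** holds, because $\sum_kc_kd_k=\nu(1-\theta^j)+\nu\theta^j/(1-\theta)>\nu$.

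**Lemma 3.** *On $\mathcal S_j(\nu)$ one has $\|\mathbf r^n\|=\nu\theta^n$ for $n\le j$, and $\mathbf r^{j+1}=\tilde{\mathbf r}^1=\mathbf 0$. For $n\ge1$, the outer iterates do not depend on $\nu$, none of their components lies on the bottom or ceiling of its cell, and $T+P(\boldsymbol\eta^n)-Q^{n-1}$ is Stieltjes. At the solution no cell is dry, $\tau\le\nu j^2/\theta$ and $h\le3-2\theta$.*

**Proof.** Put $z_n=\beta_n+\theta/j$ for $n\le j$, and $z_{j+1}=2-\theta$. Then $c_n(z_n-\beta_n)=\nu\theta^{n-1}$ for all $n\le j+1$. Define

$$x_k^n=z_n+\frac{1-\theta}{j}\sum_{l=k}^{n-1}\theta^l,$$

where the sum is empty for $k\ge n$. For $n\le j$, cells $1,\dots,n$ are pressurized at $\mathbf x^n$ and the others are dry. At $\mathbf x^{j+1}$ the first $j$ cells are pressurized, and the last component lies strictly between bottom and ceiling.

The flux $\gamma(x_k^n-x_{k+1}^n)$ is $\nu\theta^k$ for $k<n$, and zero otherwise. Suppose that exactly the first $n-1$ cells are pressurized at $\boldsymbol\eta^{n-1}$. In $\mathbf G_n(\mathbf x^n)$, a cell $k<n$ then stores $c_kd_k=\nu(\theta^{k-1}-\theta^k)$, cell $n$ stores $\nu\theta^{n-1}$, and the others store nothing. Hence $\mathbf G_n(\mathbf x^n)=\mathbf 0$. The only nonzero entry of $P(\mathbf x^n)-Q^{n-1}$ is $c_n$, so Lemma 1 and induction give $\boldsymbol\eta^n=\mathbf x^n$.

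For $n\le j$, the residual has norm $c_n(z_n-\beta_n-d_n)=\nu\theta^n$. For $n=j+1$ it vanishes. Since $\mathbf x^{j+1}\ge\mathbf u$, this vector also solves the first outer equation of Algorithm 2, with the same Stieltjes matrix. By the dual of Lemma 1 it equals $\tilde{\boldsymbol\eta}^1$. Finally, $\tau=\sum_{k\le j}c_k\le\nu j^2/\theta$ and $h\le x_1^{j+1}\le3-2\theta$. □

**Theorem 2.** *Let $R_1>\dots>R_K>0$, $\tilde R_1>\dots>\tilde R_{\tilde K}>0$ and $\omega>0$ be given. There is a system (1) of type **T2**, with $T$ tridiagonal, $T\mathbf e=\mathbf 0$ and one layer per cell, whose exact outer iterates satisfy*

$$\|\mathbf r^n\|=R_n\ \ (n\le K),\qquad \|\tilde{\mathbf r}^n\|=\tilde R_n\ \ (n\le\tilde K),\qquad \mathbf r^{K+1}=\tilde{\mathbf r}^{\tilde K+1}=\mathbf 0,$$

*and for which*

$$\Theta\le\sum_n(2n-1)R_n+\omega,\qquad \tilde\Theta\le\sum_n(2n-1)\tilde R_n+\omega.$$

**Proof.** Place in a row the staircases $\mathcal S_j(\nu_j)$, $j\le K$, and the mirror images of $\mathcal S_j(\tilde\nu_j)$, $j\le\tilde K$. Join consecutive blocks by a conductance $t\ge0$.

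For $t=0$ the blocks are independent. By Lemma 3,

$$\|\mathbf r^n\|=\theta^n\sum_{j\ge n}\nu_j,\qquad \|\tilde{\mathbf r}^n\|=\theta^n\sum_{j\ge n}\tilde\nu_j. \tag{8}$$

The prescribed values are obtained with $\nu_j=R_j\theta^{-j}-R_{j+1}\theta^{-j-1}$, where $R_{K+1}=0$, and with the analogous $\tilde\nu_j$. These numbers are positive when $\theta$ is close to $1$. The mirrored blocks have no pressurized cell at the solution, so

$$\Theta\le\frac{3-2\theta}{\theta}\sum_jj^2\nu_j .$$

As $\theta\to1$, the right-hand side tends to $\sum_jj^2(R_j-R_{j+1})=\sum_j(2j-1)R_j$. The same argument applies to $\tilde\Theta$. Fix $\theta$ so that both required bounds hold strictly.

It remains to connect the blocks. For $t>0$ the system is of type **T2**. For each $n\le K+1$, freeze in the equation $\mathbf G_n=\mathbf 0$ the set of cells pressurized at $\boldsymbol\eta^{n-1}$ and the set of cells wet at $\boldsymbol\eta^n$, both as they are for $t=0$. This gives a linear system with a Stieltjes matrix, whose solution depends smoothly on $(\boldsymbol\nu,\tilde{\boldsymbol\nu},t)$.

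No component lies on a bottom or a ceiling at $t=0$, so the frozen sets remain correct for nearby parameters. By Lemma 1, these solutions are the outer iterates for small $t>0$. The same cells are pressurized at $\boldsymbol\eta^K$ and $\boldsymbol\eta^{K+1}$, so $\mathbf r^{K+1}=\mathbf 0$. The dual iterates are treated in the same way.

The $K+\tilde K$ residual norms are therefore smooth functions of the parameters. By (8), their Jacobian with respect to $(\boldsymbol\nu,\tilde{\boldsymbol\nu})$ at $t=0$ is triangular and nonsingular. For small $t>0$, the implicit function theorem gives parameters that reproduce the prescribed norms exactly. The bounds on $\Theta$ and $\tilde\Theta$ persist by continuity. □

**Remark 2.** Taking $R_1,\dots,R_n$ nearly equal shows that the supremum of $\|\mathbf r^n\|/\Theta$, over all dimensions and all systems with $\Theta>0$, is exactly $1/n^2$ for every $n$.

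**Remark 3.** A single system can also be slow forever. Let $\alpha>0$ and $m_n=(n+1)^{-2-\alpha}$. Join two identical cells by a unit conductance, and put $b_1=b_2=1$. Give each cell the layers

$$c_n=\sqrt{m_{n-1}},\qquad d_n=\frac{m_{n-1}-m_n}{c_n},\qquad \beta_n=2\sum_{k<n}c_k\qquad(n\ge1),$$

and one further layer above all of them. Since $\sum c_n<\infty$, the hypotheses of Section 1 hold. Lemma 1 gives $\boldsymbol\eta^n=(\beta_n+c_n)\mathbf e$, and so $\|\mathbf r^n\|=2(n+1)^{-2-\alpha}$. Thus, under **T2**, even linear convergence can fail.

## 5. The total number of linear systems

The next example makes the inner cycle repeat the same slow work in every outer iteration. One cell fills a layer at a time. At the start of each cycle a line of neighbouring cells is flooded, and it dries again only a few cells per step.

**Theorem 3.** *For every integer $L\ge4$ there is a layered system of type **T1**, with $N=2L$, $T$ tridiagonal and $\mathcal V\le102L^2$, that has the following property. Each of Algorithms 1 and 2, run with cold or warm starts and with both loops stopped at any tolerance $0<\epsilon\le1/4$, solves at least*

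$$\frac{L(L-1)}{\lceil\log_2(3L^3)\rceil}$$

*linear systems.*

**Proof.** First consider $L$ unknowns $x_0,\dots,x_{L-1}$. Set $x_L=0$ and

$$(T\mathbf x)_0=x_0-x_1,\qquad (T\mathbf x)_k=-x_{k-1}+2x_k-x_{k+1}\quad(1\le k<L).$$

Let $s=L^{-2}$. Each *line cell* $k\ge1$ has one layer of area $1/2$, bottom $-s$ and thickness $1$, and $b_k=s/2$. Cell $0$ has $L$ layers of area $8$ and thickness $d=1/(32L)$, with bottoms $\beta_j=j-1-3L$ for $j=1,\dots,L$, and $b_0=1/4$. The solution is $\bar{\boldsymbol\eta}=\mathbf 0$. Thus $h\le3L$, $\tilde h=0$ and $A\le17L/2$.

*Outer iterates.* Let $n\le L$, and suppose that the layers pressurized at $\boldsymbol\eta^{n-1}$ are the first $n-1$ layers of cell $0$. For $x_0\ge\beta_n$, row $0$ of $\mathbf G_n(\mathbf x)=\mathbf 0$ reads

$$8\sum_{j\ge n}(x_0-\beta_j)_+=x_1-x_0+\frac{L-n+1}{4L}. \tag{9}$$

If all line cells are treated as dry, the other rows give

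$$x_k=x_0(1-k/L)+sk(L-k)/4. \tag{10}$$

The right-hand side of (9) is then below $4$ for $x_0\ge-3L$, and above $2$ for $x_0\le-2L$. So (9) has a root $x_0\in(\beta_n+\frac14,\beta_n+\frac12)$. For this root, (10) gives $-3L\le x_k\le-1$ for all $k<L$, and the line cells are indeed dry. By Lemma 1 this vector is $\boldsymbol\eta^n$. Exactly $n$ layers are now pressurized, which continues the induction, and

$$\|\mathbf r^n\|=8(\eta_0^n-\beta_n-d)>1\qquad(n\le L).$$

*Inner iterates after a cold start.* The first inner iterate is the zero of the affine map that agrees with $\mathbf G_n$ above $\mathbf u$. Since $\mathbf 0\ge\mathbf u$ and $\mathbf G_n(\mathbf 0)\ge\mathbf 0$, it follows that

$$-3L\mathbf e\le\boldsymbol\eta^n\le\boldsymbol\eta^{n,m}\le\mathbf 0\qquad(m\ge1).$$

Also $\eta_0^{n,m}\le\eta_0^{n,1}\le-L$. Otherwise, in the linearized row (9) for $m=1$, the left-hand side would exceed $8L$ and the right-hand side would be below $L+1/4$.

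Write $\mathbf x=\boldsymbol\eta^{n,m}$, and call a layer *marked* if it is wet at $\boldsymbol\eta^{n,m-1}$. A marked layer of cell $i$ contributes $c(\beta-x_i)_+$ to $r_i^{n,m}$, and an unmarked one contributes $c(x_i-\beta)_+$. The rows of the line cells are

$$(T\mathbf x)_k+x_k/2=0\ \ \text{(marked)},\qquad (T\mathbf x)_k=s/2\ \ \text{(unmarked)}. \tag{11}$$

(a) *If some line cell is marked, then $\|\mathbf r^{n,m}\|>1/4$.* Let $f$ be the first marked line cell. Write $\mathbf x=\mathbf z-\mathbf y$, where $\mathbf z$ solves (11) with $z_0=z_L=0$. The maximum principle gives $0\le z_k\le sk(L-k)/4\le1/16$ and $\mathbf y\ge\mathbf 0$. Moreover $y_0\ge L$, and $y_k$ is affine for $0\le k\le f$. Row $f$ gives

$$(y_0-y_f)/f=\tfrac32y_f-y_{f+1}\le\tfrac32y_f .$$

Hence $y_f\ge2/3$, and $r_f^{n,m}\ge\frac12(\frac23-\frac1{16}-s)>\frac14$.

(b) *If no line cell is marked, then $\mathbf x=\boldsymbol\eta^n$ or $\|\mathbf r^{n,m}\|>2$.* Here (10) holds, and the marked layers are layers $1,\dots,j$ of cell $0$, for some $j\ge n$. If $j=n$, then $\mathbf x=\boldsymbol\eta^n$. If $j>n$, row $0$ gives $8\sum_{i=n}^j(x_0-\beta_i)<4$. Then $x_0<(\beta_n+\beta_j)/2+\frac14\le\beta_j-\frac14$, and layer $j$ contributes more than $2$.

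(c) *With $g=\lceil\log_2(3L^3)\rceil$, every line cell $k>mg$ is wet at $\boldsymbol\eta^{n,m}$.* This holds for $m=0$. Suppose that all line cells beyond $f=(m-1)g<L$ are marked. The sequence $2^{-k}$ satisfies the three-term recurrence of the marked rows. The maximum principle therefore gives $x_k\ge-3L\cdot2^{f-k}$ for $k\ge f$. For $k>f+g$ this is at least $-s$.

By (a) and (b), the cycle stops only at the exact iterate $\boldsymbol\eta^n$. By (a) and (c), it takes at least $(L-1)/g$ steps.

*Warm start.* For $2\le n\le L$ one has $P(\boldsymbol\eta^{n-1})=Q^{n-1}$. Hence $\boldsymbol\eta^{n,1}=T^{-1}[\mathbf b-\mathbf V(\boldsymbol\eta^{n-1})]\ge\mathbf 0\ge\mathbf u$. Layer $n$ contributes at least $16L$ to the residual, so the cycle continues as after a cold start.

*Algorithm 2 on the same system.* Since $\mathbf 0\ge\mathbf u$, one has $\tilde{\boldsymbol\eta}^n=\mathbf 0$ for all $n\ge1$, and a warm cycle stays at $\mathbf 0$. In a cold cycle the iterates $\mathbf x$ increase to $\mathbf 0$. They satisfy the marked rows of (11), so $x_1\ge x_0/2$ by the maximum principle.

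Let $I$ be the set of layers of cell $0$ that are not pressurized at the preceding inner iterate. The residual has norm $8\sum_{j\in I}(x_0-\beta_j-d)_+$, and row $0$ reads

$$8\sum_{j\in I}(x_0-\beta_j-d)=x_1-x_0\ge-x_0/2.$$

If $I$ is empty, the residual is zero. Otherwise its norm is at least $\max\{-x_0/2,\ 8(x_0+2L)\}>1/4$.

*Conclusion.* Take the direct sum of this system and its mirror image. Then $A\le17L$ and $H\le6L$. During the first $L$ cycles of either algorithm, the inner residual of each block is either zero or larger than $1/4$ in norm. These cycles therefore end at the exact outer iterates. In one of the two blocks each cycle takes at least $(L-1)/g$ steps and leaves an outer residual above $1$. □

For $L=1000$, the theorem gives more than $31{,}000$ linear systems. Every residual estimate in the proof concerns a single component, so the result also holds if the stopping tests use the Euclidean or the maximum norm.

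The logarithm in Theorem 3 cannot be removed. The proof of this uses the logarithmic test function of Moser [11].

**Lemma 4.** *There is an absolute constant $C$ with the following property. If $X\ge2$ and $\mathcal V\le X\epsilon$, then every inner cycle built on an exact outer iterate, with a cold or an admissible warm start, reaches $\|\mathbf r^{n,m}\|<\epsilon$ within $C\sqrt X/\log X$ steps.*

**Proof.** Fix $n$. For $m\ge1$ put

$$\mathbf s^m=\mathbf r^{n,m},\qquad S_m=\|\mathbf s^m\|,\qquad \boldsymbol\delta^m=\boldsymbol\eta^{n,m}-\boldsymbol\eta^{n,m+1}\ge\mathbf 0,\qquad D^m=P(\boldsymbol\eta^{n,m})-Q^{n-1}\ge O.$$

By (2) and (3),

$$(T+D^m)\boldsymbol\delta^m=\mathbf s^m\ge\mathbf 0,\qquad \mathbf s^{m+1}\le(D^m-D^{m+1})\boldsymbol\delta^m. \tag{12}$$

Define $w_m=\operatorname{tr}(D^m-D^{m+1})$, $\lambda_m=S_m-S_{m+1}$ and $E_m=(\mathbf s^m)^\top\boldsymbol\delta^m$. Then $\sum_mw_m\le A$, and (12) gives

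$$\lambda_m\ge\mathbf e^\top(T+D^{m+1})\boldsymbol\delta^m\ge0. \tag{13}$$

For $m\ge2$, the second integrand in (3) vanishes where $z\ge u_i$. So $s_i^m>0$ implies $\eta_i^{n,m}<u_i\le\eta_i^n+H$, by Lemma 1. For the same reason $S_2\le AH=\mathcal V$.

Let $J_n$ be a potential of $\mathbf G_n$. It is convex on $\{\boldsymbol\eta\ge\boldsymbol\eta^n\}$. By (4), $\mathbf G_n(\boldsymbol\eta^{n,m}-t\boldsymbol\delta^m)\ge(1-t)\mathbf s^m$. Integration over $0\le t\le1$ gives $J_n(\boldsymbol\eta^{n,m})-J_n(\boldsymbol\eta^{n,m+1})\ge E_m/2$. Consequently, for $j\ge2$,

$$\sum_{m\ge j}E_m\le2(\mathbf s^j)^\top(\boldsymbol\eta^{n,j}-\boldsymbol\eta^n)\le2HS_j. \tag{14}$$

Next let $S_{m+1}>0$ and $a>0$. Put $y_i=\delta_i^m+a$, $f_i=\log(y_i/a)$ and $t_i=(T\mathbf e)_i$. Recall that

$$\mathbf x^\top T\mathbf z=\sum_{i<j}|T_{ij}|(x_i-x_j)(z_i-z_j)+\sum_it_ix_iz_i .$$

Divide row $i$ of the equation in (12) by $y_i$ and sum. With (13), this yields

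$$\sum_{i<j}|T_{ij}|\frac{(y_i-y_j)^2}{y_iy_j}\le\sum_i(t_i+D_{ii}^m)\frac{\delta_i^m}{y_i}\le w_m+\frac{\lambda_m}{a}.$$

The inequality $\log^2(x/y)\le(x-y)^2/(xy)$ bounds $(f_i-f_j)^2$, and it also gives $f_i^2\le\delta_i^m/a$. Using (13) again,

$$\mathbf f^\top(T+D^{m+1})\mathbf f\le w_m+2\lambda_m/a.$$

On the other hand, (12) gives $\sum_is_i^{m+1}/\delta_i^m\le w_m$, the sum being over the support of $\mathbf s^{m+1}$. The function $\xi\mapsto\log(1+1/(a\xi))$ is convex and decreasing, so Jensen's inequality gives

$$\mathbf f^\top\mathbf s^{m+1}\ge S_{m+1}\log\Big(1+\frac{S_{m+1}}{aw_m}\Big).$$

Since $\mathbf s^{m+1}=(T+D^{m+1})\boldsymbol\delta^{m+1}$, the Cauchy–Schwarz inequality now yields

$$S_{m+1}^2\log^2\Big(1+\frac{S_{m+1}}{aw_m}\Big)\le\Big(w_m+\frac{2\lambda_m}{a}\Big)E_{m+1}. \tag{15}$$

Let $\mu>0$, and suppose that $k\ge1$ indices $m$ satisfy $2\mu>S_m\ge S_{m+1}\ge\mu$. Over these indices the sums of $\lambda_m$, $w_m$ and $E_{m+1}$ are at most $\mu$, $A$ and $4\mu H$, the last by (14). Averaging $\lambda_m/\mu+w_m/A+E_{m+1}/(4\mu H)$ gives one index with

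$$\lambda_m\le3\mu/k,\qquad w_m\le3A/k,\qquad E_{m+1}\le12\mu H/k.$$

For this index, (15) with $a=\mu/A$ gives

$$k\log(1+k/3)\le\sqrt{108\,\mathcal V/\mu}.$$

Let $k_j$ be the number of such indices for $\mu=2^j\epsilon$. Either $k_j\le X^{1/4}$, or $k_j\le11\sqrt{2^{-j}X}/\log(1+X^{1/4}/3)$. The sequence $S_m$ is non-increasing and $S_2\le X\epsilon$. The tolerance is therefore reached within

$$2+\sum_{0\le j\le\log_2X}(1+k_j)\le C\sqrt X/\log X$$

steps. □

For the exact outer sequence, let $n(\epsilon)$ be the first $n$ with $\|\mathbf r^n\|<\epsilon$, and let $m_n(\epsilon)$ be the first $m$ with $\|\mathbf r^{n,m}\|<\epsilon$. Define the cost

$$\mathcal C(\epsilon)=\sum_{n\le n(\epsilon)}m_n(\epsilon).$$

**Theorem 4.** *There are absolute constants $C_1,C_2>0$ such that, for $X\ge2$ and $\epsilon>0$, for either algorithm, and with cold or admissible warm starts,*

$$C_1\frac{X}{\log X}\le\sup\mathcal C(\epsilon)\le C_2\frac{X}{\log X}.$$

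*The supremum is over all systems, of any dimension, that satisfy the hypotheses of Section 1 and $\mathcal V\le X\epsilon$.*

**Proof.** Since $\Theta,\tilde\Theta\le\mathcal V$, Theorem 1 gives $n(\epsilon)\le\sqrt X+1$. Lemma 4 then gives the upper bound.

For the lower bound with $X$ large, take $L=\lfloor\sqrt{X/408}\rfloor$ in Theorem 3, and multiply $\mathbf V_1,\mathbf V_2,T,\mathbf b$ by $4\epsilon$. The first $L$ cycles there are exact, so their steps are counted by $\mathcal C(\epsilon)$. For bounded $X$, use $\mathcal C(\epsilon)\ge1$. □

**Remark 4.** Theorem 3 applies to the algorithms with their practical stopping tests. The upper bounds, like the convergence theorems of Ref. [1], assume exact outer iterates. No upper bound is claimed when an inexact inner iterate is carried into the next cycle.

## 6. Confined–unconfined aquifers

In the aquifer test of Ref. [1], $\tau$ is the porosity times the plan area of the pressurized region, and $h$ is the largest excess of the head over the ceiling. Similarly, $\tilde\tau$ is the porosity times the dry area within the active control volumes, and $\tilde h$ is the largest depth of the head below the bottom. Each residual has one sign, so its norm is the error in the total water balance. For Algorithm 1, Theorem 1 reads

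$$\text{volume error after }n\text{ outer iterations}\ \le\ \frac{\text{pressurized pore area}\times\text{largest overpressure}}{n^2}.$$

The grid, the conductivity and the time step enter only through these two features of the discrete solution.

The cases $\Theta=0$ and $\tilde\Theta=0$ give convergence in one outer iteration. This agrees with Tables 1 and 2 of Ref. [1], where it occurs for Algorithm 1 once the pressurized region has vanished, and for Algorithm 2 before a dry region has formed. The two algorithms have equal total counts in those tables. Theorem 2 shows that in general their outer convergence curves are unrelated, even for a one-dimensional row of single-layer cells.

## 7. Conclusions

With exact inner cycles, the outer residuals of the nested Newton method obey one weighted inequality, and every finite strictly decreasing curve that satisfies it strictly is attained. The best uniform error bound in terms of $\Theta$ is therefore $\Theta/n^2$. The worst cases of the two loops can occur together, for both algorithms on the same system and with either inner initial guess. With exact outer iterates, the worst-case number of linear systems has order $X/\log X$ when $\mathcal V\le X\epsilon$. A better guarantee in terms of these volumes requires further hypotheses on the system or a change in the method.
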